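# The optimal Berry–Esseen rate for estimating smooth divergence measures between positive Besov densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J(f,g)=\int\phi(f,g)$, where $\phi$ is $C^\infty$ and the densities $f,g$ on $[0,1]^d$ are bounded away from $0$ and $\infty$ and lie in a ball of $B^s_{\infty,\infty}$, $s>d/4$. We determine how fast any estimator of $J$ can approach the efficient normal limit, uniformly over pairs whose asymptotic variance is bounded below. The minimax Kolmogorov distance is of order $n^{-(4s-d)/(4s+2d)}$ for $s<d$ and $n^{-1/2}$ for $s\ge d$. A corrected wavelet estimator attains it with one sample, two independent samples of equal size, or paired samples. The lower bounds need non-degeneracy conditions, which we check for the Kullback–Leibler, Tsallis and $L_2$ divergences. We also find, up to constants and an additive $O(n^{-1/2})$, the trade-off between efficiency and coverage error of one-sided confidence bounds. Efficient bounds with error $O(n^{-1/2})$ exist if and only if $s>d/2$.

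## 1. Introduction

A divergence measure assigns to two probability laws a number that vanishes when they coincide. For densities $f$ and $g$ on $D=[0,1]^d$, four standard examples are

$$\mathcal D_{L_2}=\int (f-g)^2,\qquad \mathcal D_{KL}=\int f\log\frac fg,\qquad \mathcal D_{T,\alpha}=\frac{I_\alpha-1}{\alpha-1},\qquad \mathcal D_{R,\alpha}=\frac{\log I_\alpha}{\alpha-1},$$

where $I_\alpha=\int f^\alpha g^{1-\alpha}$ is the Hellinger integral, $\alpha>0$, $\alpha\neq1$. Each is a function of an integral

$$J=J(f,g)=\int_D\phi(f(x),g(x))\,dx .$$

The main results of [1], Theorems 2 and 3, concern $d=1$ and densities of Besov smoothness $s>1/2$. They state that the wavelet plug-in estimator $\hat J$ is consistent and that

$$\sqrt n\,(\hat J-J)\rightsquigarrow \mathcal N(0,\sigma^2). \tag{1.1}$$

They give no rate in (1.1). This paper finds the best rate that any estimator can achieve there, in every dimension and for every $s>d/4$.

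### 1.1. Goodness of fit

Here $g$ is known and a sample is drawn from $f$. The error in (1.1) controls the error in the level of a test, or in the coverage of a confidence bound, based on $\hat J$. Under the hypothesis $f=g$, the four divergences above have $\sigma=0$, so a different normalization is needed.

### 1.2. Comparison of two distributions

Here both densities are unknown. The two samples may be independent, or the observations may come in pairs with an unknown joint law. The paired problem is raised in [1] but not treated there.

### 1.3. Related work

- The threshold $s=d/4$ for root-$n$ and efficient estimation of integral functionals goes back to Bickel and Ritov [4], Birgé and Massart [5] and Laurent [20]. Krishnamurthy et al. [17] studied the corresponding rates for divergences.
- Central limit theorems for general divergences were proved by Kandasamy et al. [16], Berrett and Samworth [3], and Holzmann and Meister [14]. In [3] the Kolmogorov distance tends to zero uniformly over classes that allow unbounded supports. In [14] only $f/g$ need be smooth, with $s>d/2$. These two models are wider than ours in those respects.
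- For $\mathcal D_{L_2}$, Krishnamurthy et al. [18] proved a Berry–Esseen type upper bound for a kernel estimator.
- In other models, minimax coverage error was studied by Hall and Jing [13] and, within a class of local polynomial intervals, by Calonico, Cattaneo and Farrell [6]. Second-order minimax quadratic risk was studied by Dalalyan, Golubev and Tsybakov [10].

We know of no earlier smoothness-dependent lower bound on the speed of (1.1) that applies to all estimators. Under the conditions of Section 2.1 we prove the following.

a) A corrected wavelet estimator satisfies uniform Berry–Esseen bounds, with or without studentization (Theorem 2).

b) The best possible rate in (1.1) is $n^{-(4s-d)/(4s+2d)}\vee n^{-1/2}$ (Theorem 3). The classical rate $n^{-1/2}$ thus requires $s\geq d$.

c) A small loss of efficiency buys better coverage, by an amount that we determine up to constants and $O(n^{-1/2})$ (Theorem 4).

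d) For unpaired data and an integrand with non-vanishing Hessian, studentization gives a normal approximation that remains valid at $f=g$ (Theorem 5).

Our results concern the normality part of the theorems of [1]. We ask more smoothness of $\phi$ than [1] does; the four examples have it.

Several tools are borrowed.

- Unbiased estimation of a Taylor expansion around a pilot is the method of [5, 20, 22].
- Studentizing by the full variance of a U-statistic follows Cattaneo, Crump and Jansson [7].
- Theorem 1 uses the resampling approach of [8, 19] and the monotonicity argument of Shao and Zhang [24, 25].
- Random-sign perturbations are classical [5, 15]. The $n^{-1/2}$ lower bound is a power envelope computation in the manner of Pfanzagl [21].

The main lower bound comes from placing a random-sign perturbation on top of the least favourable parametric shift. The perturbation changes $J$ by more than it changes the power of the best test.

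Section 2 states the results, Section 3 gives applications, and Section 4 contains the proofs.

## 2. Results

### 2.1. General conditions

We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z$ under one of three schemes.

- **(S1)** $Z=X\sim f$, and $g$ is known. The case of known $f$ follows by exchanging the arguments of $\phi$.
- **(S2)** $Z=(X,Y)$, with $X\sim f$ and $Y\sim g$ independent.
- **(S3)** $Z=(X,Y)$, with marginal densities $f,g$ and an arbitrary joint law.

Write $u=(f,g)$ and

$$(h_1,h_2)=\nabla\phi(u),\qquad h(Z)=h_1(X)+h_2(Y),\qquad \sigma^2=\operatorname{Var}h(Z).$$

In (S1) we delete the second coordinate everywhere: $u=f$, $h=h_1$, $\phi(y)$ means $\phi(y,g(x))$, and $\nabla$ acts on the first argument. With this reading, the proofs below cover (S1).

Let $\|w\|_s=\|w\|_\infty+\sup_{t\ne0}|t|^{-s}\|\Delta_t^{\lfloor s\rfloor+1}w\|_\infty$ be the norm of $B^s_{\infty,\infty}(D)$, the differences being taken inside $D$.

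**Assumption 1.** The function $\phi$ is $C^\infty$ on $(0,\infty)^2$, and $s>d/4$. The law of $Z$ belongs to the class $\mathcal F$ of laws, in the given scheme, with

$$\|f\|_s,\ \|g\|_s\le L,\qquad 0<\kappa_1\le f,g\le\kappa_2 .$$

For a fixed $\sigma_0>0$, let $\mathcal F(\sigma_0)$ be the subclass on which $\sigma\ge\sigma_0$. The next two assumptions are used only for lower bounds.

**Assumption 2.** There is a pair $u_0=(f_0,g_0)$ of $C^\infty$ densities on $D$, with $g_0=g$ in (S1), such that:

- for independent $X$ and $Y$, all inequalities defining $\mathcal F(\sigma_0)$ are strict;
- $\nabla^2\phi(u_0(x))\neq0$ for some $x$.

**Assumption 3.** At that pair, $\gamma+3\beta\ne0$. Here $\bar h_1,\bar h_2,\bar h$ are the centered versions of $h_1,h_2,h$, and

$$\gamma=E\bar h(Z)^3,\qquad \beta=\int\nabla^2\phi(u_0)[\dot u,\dot u],\qquad \dot u=(f_0\bar h_1,\ g_0\bar h_2).$$

Constants $c,C>0$ depend only on $d,s,L,\kappa_1,\kappa_2,\phi$, on $\sigma_0$ when it is assumed, and on $u_0$ in lower bounds. All statements hold for $n\geq n_0$, with the same dependence. With $\Phi$ the standard normal distribution function, put

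$$\rho(T)=\sup_{x\in\mathbb R}|P(T\le x)-\Phi(x)| .$$

### 2.2. Wavelet setting

Cut $D$ into $k=2^{jd}$ dyadic cells. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $d$ on each cell. These are the approximation spaces of Alpert's multiwavelets [2]. The kernel $K_j(x,x')$ of $\Pi_j$ is bounded by $Ck$ and vanishes unless $x$ and $x'$ share a cell. Whitney's inequality [11] gives

$$\|\Pi_jw-w\|_\infty\le C\|w\|_s\,k^{-s/d}\qquad(0<s\le d). \tag{2.1}$$

We also use the standard fact that composition with a smooth function maps bounded subsets of $B^s_{\infty,\infty}$, $s>0$, to bounded subsets [23]. Thus $\|h_1\|_s,\|h_2\|_s\le C$ on $\mathcal F$.

Put

$$\mathbf K_Z(x)=(K_j(x,X),K_j(x,Y)),\qquad \bar u=E\mathbf K_Z=\Pi_ju,\qquad \Sigma(x,x')=E\,\mathbf K_Z(x)\mathbf K_Z(x')^{\top}.$$

A *polynomial field* is a family $p_x(y)=\sum_{r=0}^{11}a_r(x)[y,\dots,y]$, where $a_r(x)$ is a symmetric $r$-linear form on $\mathbb R^2$, bounded and measurable in $x$. Given $N\ge 11$ observations, define

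$$\mathbb U_N(p)=\sum_{r=0}^{11}\operatorname{Av}\int a_r(x)[\mathbf K_{Z_{i_1}}(x),\dots,\mathbf K_{Z_{i_r}}(x)]\,dx,$$

where $\operatorname{Av}$ is the average over ordered tuples of distinct indices. Let $A_r(x)=\nabla^rp_x(\bar u(x))/r!$ and

$$q_r(z_1,\dots,z_r)=\int A_r[\mathbf K_{z_1}-\bar u,\dots,\mathbf K_{z_r}-\bar u]\,dx .$$

Each $q_r$ has mean zero in each argument. Expanding $p_x$ around $\bar u(x)$ gives the Hoeffding decomposition

$$\mathbb U_N(p)=\int p_x(\bar u(x))\,dx+\sum_{r=1}^{11}\operatorname{Av}q_r(Z_{i_1},\dots,Z_{i_r}). \tag{2.2}$$

Consequently

$$\operatorname{Var}\mathbb U_N(p)=\sum_{r=1}^{11}\binom Nr^{-1}Eq_r^2,\qquad Eq_r^2=\iint\big\langle A_r(x),(\Sigma(x,x')-\bar u(x)\bar u(x')^\top)^{\otimes r}A_r(x')\big\rangle\,dx\,dx'. \tag{2.3}$$

**Theorem 1.** Suppose that $f,g\le\kappa_2$, that $k\le N$, and that the coefficients of $p$ are bounded by $B$. Let $W=\sqrt N(\mathbb U_N(p)-E\mathbb U_N(p))$ have variance $\varsigma^2>0$. Then

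$$\rho(W/\varsigma)\le C B^2\varsigma^{-2}N^{-1/2}.$$

The terms of order $r\geq2$ in (2.2) need not be negligible here.

**Definition 1.** Let $\sqrt n\le k\le n/4$. Split the data into three blocks, of sizes $k$, $k$ and $N=n-2k$.

1. From the first block, compute the linear wavelet estimator of $u$ at level $j_0=\lfloor 2j/3\rfloor$, that is, the average of $(K_{j_0}(\cdot,X_i),K_{j_0}(\cdot,Y_i))$. Clip its coordinates to $[\kappa_1,\kappa_2]$ and call the result $\tilde u$. Let $p_x$ be the Taylor polynomial of degree $11$ of $\phi$ at $\tilde u(x)$.
2. From the third block, compute $\hat J=\mathbb U_N(p)$.
3. Let $\tau^2=n\operatorname{Var}(\hat J\mid\tilde u)$. By (2.3), this is the double integral of a polynomial with known coefficients in the entries of $\bar u(x)$, $\bar u(x')$ and $\Sigma(x,x')$. In each monomial, replace these factors by the corresponding entries of $\mathbf K_{Z_i}(x)$, $\mathbf K_{Z_i}(x')$ and $\mathbf K_{Z_i}(x)\mathbf K_{Z_i}(x')^\top$, using a different observation of the second block for each factor. Average over all such choices and call the result $\hat V$. Put $\hat\tau^2=\max(\hat V,1/n)$.

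Once $k$ is chosen, the construction does not use $s$, $L$ or $\sigma_0$.

### 2.3. Main results

#### 2.3.1. Upper bounds

Put $r_{n,k}=\sqrt n\,k^{-2s/d}+n^{-1/2}$.

**Theorem 2.** Let Assumption 1 hold, in any of the three schemes. Uniformly over $\mathcal F(\sigma_0)$ and $\sqrt n\le k\le n/4$,

$$\rho\big(\sqrt n(\hat J-J)/\sigma\big)\le C\,(r_{n,k}+k/n), \tag{2.4}$$

$$\rho\big(\sqrt n(\hat J-J)/\hat\tau\big)\le C\,r_{n,k}. \tag{2.5}$$

Moreover, for all $\lambda\in\mathbb R$ and $0\le t\le1$,

$$P\Big(\hat J-\frac{\lambda\hat\tau}{\sqrt n}>J-\frac{t\sigma}{\sqrt n}\Big)\ge\Phi\big((1-Ck/n)t-\lambda\big)-C\,r_{n,k}. \tag{2.6}$$

#### 2.3.2. The optimal rate in the central limit theorem

Taking the infimum over all estimators, define

$$\mathcal R_n=\inf_{\tilde J}\ \sup_{\mathcal F(\sigma_0)}\ \rho\big(\sqrt n(\tilde J-J)/\sigma\big).$$

**Theorem 3.** Let Assumptions 1 and 2 hold, in any of the three schemes.

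(i) If $d/4<s<d$, then
$$c\,n^{-\frac{4s-d}{4s+2d}}\le\mathcal R_n\le C\,n^{-\frac{4s-d}{4s+2d}} .$$

(ii) If $s\ge d$, then $\mathcal R_n\le Cn^{-1/2}$. If Assumption 3 also holds, then $\mathcal R_n\ge cn^{-1/2}$.

The upper bounds need only Assumption 1. They are attained by $\hat J$ with $k\asymp k_n\vee\sqrt n$, where

$$k_n=n^{3d/(4s+2d)} .$$

For example, when $d=1$ and $s=1/2$ the best possible rate is $n^{-1/4}$.

#### 2.3.3. Efficiency against coverage error

A family of statistics $(\hat L_\lambda)_{\lambda\in\mathbb R}$ is called *$(v,\eta)$-accurate* if, for all laws in $\mathcal F(\sigma_0)$, all $\lambda$ and all $0\le t\le1$,

$$P(\hat L_\lambda>J)\le\Phi(-\lambda)+\eta,\qquad P\Big(\hat L_\lambda>J-\frac{t\sigma}{\sqrt n}\Big)\ge\Phi\big((1-v)t-\lambda\big)-\eta. \tag{2.7}$$

At $t=0$, this says that the lower confidence bound $\hat L_\lambda$ has coverage within $\eta$ of $\Phi(\lambda)$. For $t>0$, it says that the bound excludes false values as an efficient Gaussian bound would, up to a relative loss $v$. Let $\eta_n^*(v)$ be the infimum of the $\eta$ for which such a family exists, and put

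$$\epsilon_n(v)=\sqrt n\,(k_n\vee nv)^{-2s/d}=\min\Big\{n^{-\frac{4s-d}{4s+2d}},\ \sqrt n\,(nv)^{-2s/d}\Big\}.$$

**Theorem 4.** Let Assumptions 1 and 2 hold, in any of the three schemes. Uniformly in $0\le v\le1/2$,

$$c\,\epsilon_n(v)-Cn^{-1/2}\le\eta_n^*(v)\le C\big(\epsilon_n(v)+n^{-1/2}\big).$$

The upper bound is attained by $\hat L_\lambda=\hat J-\lambda\hat\tau/\sqrt n$ for a suitable $k$.

### 2.4. Particular cases

In this subsection, suppose that $\kappa_1<1<\kappa_2$, that $L>1$, that $\sigma_0$ is small enough, and that $g\equiv1$ in (S1).

**Corollary 1.** Assumptions 2 and 3 hold for $I_\alpha$, $\mathcal D_{T,\alpha}$, $\mathcal D_{KL}$ and $\mathcal D_{L_2}$. For each of them and every $s>d/4$,

$$\mathcal R_n\asymp n^{-(4s-d)/(4s+2d)}\vee n^{-1/2}.$$

**Corollary 2.** Let $\sigma$ and $\mathcal F(\sigma_0)$ be those of $I_\alpha$, and normalize estimators of $\mathcal D_{R,\alpha}$ by $\sigma/(|\alpha-1|I_\alpha)$. The minimax Kolmogorov distance is of order $n^{-(4s-d)/(4s+2d)}$ for $d/4<s<d$, and is $O(n^{-1/2})$ for $s\ge d$.

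## 3. Applications

### 3.1. Statistical tests

The next result assumes no lower bound on $\sigma$.

**Theorem 5.** Let Assumption 1 hold in (S1) or (S2), and suppose that $\nabla^2\phi$ has no zero on $[\kappa_1,\kappa_2]^2$. Then, for $\sqrt n\le k\le n/4$,

$$\sup_{\mathcal F}\rho\big(\sqrt n(\hat J-J)/\hat\tau\big)\le C\,(n/k)^2\,r_{n,k}.$$

The theorem applies to $\mathcal D_{KL}$, $\mathcal D_{T,\alpha}$ and $\mathcal D_{L_2}$. Take $k\asymp n$ and reject $H_0:f=g$ when $\sqrt n\hat J>\lambda\hat\tau$. Uniformly under $H_0$, the rejection probability is

$$\Phi(-\lambda)+O\big(n^{1/2-2s/d}+n^{-1/2}\big).$$

### 3.2. Confidence bounds

**Corollary 3.** Under Assumptions 1 and 2, $(v_n,O(n^{-1/2}))$-accurate bounds with $v_n\to0$ exist if and only if $s>d/2$. In that case the choice $k\asymp n/\log n$, which does not depend on $s$, provides them.

Besides the known threshold $d/4$ for efficiency, there are thus two more. The error $n^{-1/2}$ is reached by efficient confidence bounds above $d/2$, and in (1.1) itself from $d$ onwards.

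## 4. Proofs

Subsections 4.1 and 4.2 prove Theorems 1 and 2. Subsection 4.3 proves Theorem 4, and its construction is reused for Theorem 3 in Subsection 4.4. The remaining statements are proved in Subsections 4.5 and 4.6.

### 4.1. Proof of Theorem 1

Take four independent copies $Z_i,Z_i',Z_i'',Z_i'''$ for each index $i\le N$. Let $\mathcal C_i$ be the set of the at most eight cells that contain a coordinate of one of them. For a cell $I$ and an index $i$, put

$$N_I=\#\{i:I\in\mathcal C_i\},\qquad M_I=1+kN_I/N,\qquad m_i=\max_{I\in\mathcal C_i}M_I .$$

Write $i\sim l$ if $\mathcal C_i\cap\mathcal C_l\ne\emptyset$. This includes $i=l$.

**Lemma 1.** If $k\le N$, then for each integer $q\geq1$ we have $EM_I^q\le C_q$ and

$$E\sum_l\Big(m_l^q+\frac kN\sum_{i\sim l}m_i^q\Big)^2\le C_qN .$$

*Proof.* The variable $N_I$ is binomial with mean at most $8\kappa_2N/k$. Hence $EN_I^q\le C_q(N/k)^q$, which is the first claim. It follows that

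$$E\sum_lm_l^q\le E\sum_IN_IM_I^q\le\frac Nk\sum_IEM_I^{q+1}\le C_qN .$$

The index $l$ has at most $8Nm_l/k$ neighbours. By Cauchy–Schwarz and the symmetry of $\sim$,

$$\sum_l\Big(\frac kN\sum_{i\sim l}m_i^q\Big)^2\le\frac{8k}N\sum_l\sum_{i\sim l}\big(m_l^{2q+1}+m_i^{2q+1}\big)\le128\sum_lm_l^{2q+2}.\qquad\square$$

**Step 1: Stein's equation.** Dividing $p$ by $\varsigma$, we may assume $\varsigma=1$. Write $W=\sum_{r\geq1}W_r$ according to (2.2), and let $\tilde W=\sum_rW_r/r$. Then $\tilde W=\sqrt N\,\mathbb U_N(\tilde p)$ for a field $\tilde p$ with coefficients bounded by $CB$.

For a statistic $T$, let $T^{(i)}$ be its value when $Z_i$ is replaced by $Z_i'$, and let $\Delta_iT=T-T^{(i)}$. Since $q_r$ is centered in each argument, $\sum_iE(\Delta_i\tilde W\mid Z_1,\dots,Z_N)=W$. Exchanging $Z_i$ and $Z_i'$ then gives, for continuous $F$,

$$E\,WF(W)=\tfrac12\sum_iE\big[\Delta_i\tilde W\,\Delta_iF(W)\big]. \tag{4.1}$$

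Put

$$\Gamma_1=\sum_i\Delta_i\tilde W\,\Delta_iW,\qquad\Gamma_2=\sum_i|\Delta_i\tilde W|\,\Delta_iW .$$

Then $E\Gamma_1=2$ by (4.1), and $E\Gamma_2=0$ by the same exchange.

Let $F$ be the bounded solution of $F'(w)-wF(w)=1\{w\le x\}-\Phi(x)$. The function $G_1(w)=wF(w)$ is nondecreasing and bounded by $1$ in absolute value [9, Lemma 2.3]. So is $G_2(w)=\Phi(x)-1\{w\le x\}$, and $F'=G_1-G_2$. For nondecreasing $G$,

$$0\le\int_{W^{(i)}}^W\big(G(W)-G(w)\big)\,dw\le\Delta_iW\,\Delta_iG(W).$$

Hence

$$|\Delta_iF(W)-F'(W)\Delta_iW|\le\Delta_iW\,\big(\Delta_iG_1(W)+\Delta_iG_2(W)\big).$$

Exchanging $Z_i$ and $Z_i'$ once more,

$$\sum_iE\big[|\Delta_i\tilde W|\,\Delta_iW\,\Delta_iG(W)\big]=2E[\Gamma_2G(W)].$$

Inserting these facts in (4.1) yields

$$\rho(W)\le E|\Gamma_1-2|+2E|\Gamma_2|\le(\operatorname{Var}\Gamma_1)^{1/2}+2(\operatorname{Var}\Gamma_2)^{1/2}. \tag{4.2}$$

**Step 2: the two variances.** In the term of order $r$ of $\sqrt N\,\mathbb U_N(p)$, a given tuple and a given cell $I$ contribute at most $CBN^{1/2-r}k^{r-1}$. They contribute nothing unless $I\in\mathcal C_i$ for every index $i$ of the tuple. At most $rN_I^{r-1}$ such tuples contain a given index, and at most $r^2N_I^{r-2}$ contain two given indices.

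So, whichever copies are used, a first difference of $W$ or $\tilde W$ in the index $i$ is at most $CBN^{-1/2}m_i^{10}$. A second difference in indices $i\ne l$ is at most $CBkN^{-3/2}m_i^{10}1\{i\sim l\}$.

Replacing $(Z_l,Z_l')$ by $(Z_l'',Z_l''')$ therefore changes $\Gamma_1$ or $\Gamma_2$ by at most

$$\frac{CB^2}N\Big(m_l^{20}+\frac kN\sum_{i\sim l}m_i^{20}\Big).$$

By the Efron–Stein inequality and Lemma 1, both variances in (4.2) are at most $CB^4/N$. $\square$

### 4.2. Proof of Theorem 2

If $s>d$, then $\|w\|_d\le C\|w\|_s$, and $\sqrt n\,k^{-2}\le n^{-1/2}$. We may thus assume $s\le d$. The coefficients of the Taylor field $p$ are bounded by $C$. By (2.1), $\bar u$ takes values in $[\kappa_1/2,2\kappa_2]^2$. Put

$$\Xi=\int|\tilde u-\bar u|^{12},\qquad\mu=\sqrt n\,\big(E(\hat J\mid\tilde u)-J\big).$$

**Lemma 2.** Uniformly over $\mathcal F$:

(a) $E\,\Xi\le Ck^{-2}$;

(b) $|\mu|\le C\sqrt n\,(k^{-2s/d}+\Xi)$;

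(c) $-C(k^{-s/d}+\Xi^{1/2})\le\tau^2-\sigma^2\le C(k/n+k^{-s/d}+\Xi^{1/2})$;

(d) $E(\hat V\mid\tilde u)=\tau^2$ and $\operatorname{Var}(\hat V\mid\tilde u)\le C/k$.

*Proof.* (a) The pilot uses $k_0\asymp k^{2/3}$ cells. Before clipping, its bias is at most $Ck_0^{-s/d}\le Ck^{-1/6}$. Its summands are bounded by $Ck_0$ and have variance at most $Ck_0$. By Rosenthal's inequality, its twelfth central moment is at most $C(k_0/k)^6\le Ck^{-2}$ at every point. Clipping does not increase the distance to $u$, and $|\bar u-u|\le Ck^{-1/4}$.

(b) By (2.2) and Taylor's formula, $E(\hat J\mid\tilde u)=\int\phi(\bar u)+O(\Xi)$. Since $\Pi_j$ is an orthogonal projection,

$$\int\phi(\bar u)-J=\int\big(\nabla\phi(u)-\Pi_j\nabla\phi(u)\big)\cdot(\bar u-u)+O(\|\bar u-u\|_\infty^2)=O(k^{-2s/d}).$$

(c) We work conditionally on $\tilde u$. Taylor's formula gives $A_1=\nabla\phi(\bar u)+O(|\tilde u-\bar u|^{11})$. As $\tilde u-\bar u$ is bounded,

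$$\|\Pi_jA_1-\nabla\phi(u)\|_2\le C(k^{-s/d}+\Xi^{1/2}).$$

Now $q_1(Z)$ is the centered version of $(\Pi_jA_1)_1(X)+(\Pi_jA_1)_2(Y)$, and the marginal densities are bounded. Hence $|Eq_1^2-\sigma^2|\le C(k^{-s/d}+\Xi^{1/2})$.

For $r\ge2$, the kernel $q_r$ is an orthogonal projection of $\int A_r[\mathbf K_{Z_1},\dots,\mathbf K_{Z_r}]$. This variable is bounded by $Ck^{r-1}$, and is nonzero with probability at most $Ck^{1-r}$. Hence $Eq_r^2\le Ck^{r-1}$. Conclude by (2.3) and $1\le n/N\le1+4k/n$.

(d) Unbiasedness holds by construction. Consider one of the finitely many monomials. It has at most $22$ factors; say that $\nu$ of them are entries of $\Sigma$. By (2.3), its coefficient is at most $Cn^{1-\max(\nu,1)}$. A given tuple and a given pair of cells $(I,I')$ contribute to $\hat V$ at most

$$Cn^{1-\max(\nu,1)}k^{\nu-2}.$$

This is at most $C/k$ if $\nu\ge1$, and at most $C/k^2$ if $\nu=0$. We use the notation of Lemma 1 for the second block, whose size is $k$, and resample observation $l$.

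Suppose $\nu\ge1$. A contributing tuple that contains $l$ also contains an index $i\sim l$ with $I,I'\in\mathcal C_i$. Given $i$, there are at most $Cm_i^{22}$ choices of the cells and the tuple. The change is therefore at most $Ck^{-1}\sum_{i\sim l}m_i^{22}$.

Suppose $\nu=0$. One of the two cells lies in $\mathcal C_l$, so the change is at most

$$Ck^{-2}m_l^{22}\sum_{I}M_{I}^{22}\le Ck^{-1}\Big(m_l^{44}+k^{-1}\sum_IM_I^{44}\Big).$$

In both cases, the Efron–Stein inequality and Lemma 1 bound the variance by $C/k$. $\square$

Fix a pilot with $\tau^2\ge2/n$, and let $t\geq0$ be such that $t\sigma/\tau\le C$. Given the pilot, $\hat J$ and $\hat\tau$ are independent. By Theorem 1, the probability of the event in (2.6), given the first two blocks, is

$$G(\hat\tau^2/\tau^2)+O\big(|\mu|/\tau+\tau^{-2}n^{-1/2}\big),\qquad G(y)=\Phi(t\sigma/\tau-\lambda\sqrt y).$$

On $[1/2,3/2]$, the derivatives $G'$ and $G''$ are bounded uniformly in $\lambda$. Put $y=\hat V/\tau^2$. When $|y-1|\le1/2$ we have $\hat\tau^2=\hat V$. Since $0\le G\le1$, it follows that in all cases

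$$|G(\hat\tau^2/\tau^2)-G(1)-G'(1)(y-1)|\le C(y-1)^2 .$$

The linear term has mean zero by Lemma 2(d). Therefore

$$\Big|P\Big(\hat J-\frac{\lambda\hat\tau}{\sqrt n}>J-\frac{t\sigma}{\sqrt n}\,\Big|\,\tilde u\Big)-\Phi\Big(\frac{t\sigma}\tau-\lambda\Big)\Big|\le C\Big(\frac{|\mu|}\tau+\frac1{\tau^2\sqrt n}+\frac1{k\tau^4}\Big). \tag{4.3}$$

On $\mathcal F(\sigma_0)$, Lemma 2(a,c) shows that $\sigma_0^2/2\le\tau^2\le C$ outside an event of probability at most $Ck^{-2}$. Moreover,

$$E|\mu|+E\,\Xi^{1/2}+k^{-1}+k^{-s/d}\le C\,r_{n,k}.$$

Here we used $k\ge\sqrt n$, and the fact that $k^{-s/d}$ is the geometric mean of the two terms of $r_{n,k}$.

Integrating (4.3) with $t=0$ gives (2.5). Using also $\sigma/\tau\ge1-C(k/n+k^{-s/d}+\Xi^{1/2})$ gives (2.6). Finally, outside the same event, Theorem 1 yields

$$P\big(\sqrt n(\hat J-J)\le x\sigma\mid\tilde u\big)=\Phi\Big(\frac{x\sigma-\mu}\tau\Big)+O(n^{-1/2})=\Phi(x)+O\big(|\mu|+|\tau^2-\sigma^2|+n^{-1/2}\big)$$

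uniformly in $x$. Taking expectations gives (2.4). $\square$

### 4.3. Proof of Theorem 4

For $s>d$ we have $\epsilon_n(v)\le n^{-1/2}$. The lower bound is then trivial, and the upper bound follows from the case $s=d$. Assume therefore that $s\le d$, so that $\sqrt n\le k_n=o(n)$. Note that

$$\sqrt n\,k_n^{-2s/d}=k_n/n=n^{-(4s-d)/(4s+2d)}. \tag{4.4}$$

**Upper bound.** Let $C_0\ge2$ be a valid constant in (2.6). If $nv/C_0\ge2^dk_n$, take the largest $k=2^{jd}\le nv/C_0$. Then (2.5) and (2.6) give (2.7) with $\eta\le C(\epsilon_n(v)+n^{-1/2})$. Otherwise take $k_n\le k<2^dk_n$. By (4.4), $k/n\asymp\epsilon_n(v)$, so the term $C_0k/n$ in (2.6) can be absorbed in $\eta$.

**Lower bound.** We first show that, on average over its threshold, a likelihood ratio test stays nearly optimal when one hypothesis is perturbed.

**Lemma 3.** Let $d\mathbb P_1/d\mathbb P_0=e^{aS-a'}$, with $0<a\le1/2$ and $a'\ge0$. Obtain $(\mathbb M_0,\mathbb M_1)$ from $(\mathbb P_0,\mathbb P_1)$ by replacing one law $\mathbb P_i$ by the probability measure $V\,d\mathbb P_i$. Put

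$$\chi^2=E_{\mathbb P_i}(V-1)^2,\qquad c_\lambda=e^{a\lambda-a'},\qquad \mathbb D_\lambda=\mathbb M_1-c_\lambda\mathbb M_0 .$$

Then

$$\int_0^1\Big\{\sup_{E}\mathbb D_\lambda(E)-\mathbb D_\lambda(S>\lambda)\Big\}\,d\lambda\le\frac{4\chi^2}a,$$

where the supremum is over all events.

*Proof.* If $i=1$, the density of $\mathbb D_\lambda$ with respect to $\mathbb P_1$ is $V-y_\lambda$, where $y_\lambda=e^{a(\lambda-S)}$. If $i=0$, its density with respect to $\mathbb P_0$ is $c_\lambda(y_\lambda-V)$, where $y_\lambda=e^{a(S-\lambda)}$.

In both cases, $\{S>\lambda\}$ is the set where the density would be positive if $V$ were $1$. Since $c_\lambda\le2$, the integrand is at most

$$2E_{\mathbb P_i}\big[|V-1|\,1\{y_\lambda\text{ lies between }1\text{ and }V\}\big].$$

The set of such $\lambda\in[0,1]$ has length at most $\min(1,|\log V|/a)\le2|V-1|/a$. Apply Fubini's theorem. $\square$

As (S2) is a submodel of (S3), we take $X$ and $Y$ independent.

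**Step 1: the parametric shift.** At $u_0$, let $\xi=\bar h/\sigma$ and $S=n^{-1/2}\sum_i\xi(Z_i)$. Tilt the law of $Z$ by $e^{\theta\xi-\Lambda(\theta)}$, where $\Lambda(\theta)=\log Ee^{\theta\xi}\ge0$. The result is a product law, and its pair of densities $u_\theta$ is smooth in $(\theta,x)$. As $\theta\to0$,

$$J(u_\theta)=J(u_0)+\sigma(u_0)\theta+O(\theta^2),\qquad\sigma(u_\theta)=\sigma(u_0)+O(\theta).$$

Under $u_\theta$, the variable $\xi$ has mean $\theta+O(\theta^2)$ and variance $1+O(\theta)$.

**Step 2: the perturbation.** By Assumption 2, there are a unit vector $e$ and a dyadic cube $D_0$ on which $\nabla^2\phi(u_0)[e,e]$ has constant sign and is bounded away from zero. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ orthogonal to all polynomials of degree less than $2d$.

Let $A\ge1$ and $\delta_0>0$ be constants to be chosen. Take $k=2^{jd}$ with

$$A(k_n\vee nv)\le k<2^dA(k_n\vee nv),$$

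and put $\delta=\delta_0k^{-s/d}$. For each cell $I\subset D_0$, let $\psi_I$ be $\psi$ transported to $I$ without change of height. For signs $\omega_I=\pm1$, put $\psi_\omega=\sum_I\omega_I\psi_I$. Then

$$\|\delta\psi_\omega\|_s\le C\delta_0,\qquad\int\psi_\omega^2=|D_0|\int\psi^2,\qquad\Big|\int w\,\psi_\omega\Big|\le C\|w\|_{C^{2d}}\,k^{-2}\le\frac{C\|w\|_{C^{2d}}}n. \tag{4.5}$$

The first bound follows from $\|\Delta_t^m\psi_\omega\|_\infty\le C\min\{1,(2^j|t|)^m\}$. The last follows from Taylor's formula on each cell.

Let $u_{\theta,\omega}=u_\theta+\delta\psi_\omega e$, for $0\le\theta\le n^{-1/2}$. By (4.4), $\delta^2=o(n^{-1/2})$. The variance $\sigma^2$ is a polynomial in integrals of smooth functions of $u$. Expanding these to first order and using (4.5), we get

$$\sigma(u_{\theta,\omega})=\sigma(u_0)+O(n^{-1/2}). \tag{4.6}$$

For small $\delta_0$ and large $n$, all the pairs $u_\theta$ and $u_{\theta,\omega}$ are thus in $\mathcal F(\sigma_0)$. Expanding $J$ to second order gives a constant $c_1>0$, independent of $A$ and $\delta_0$, such that

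$$\pm\big(J(u_{\theta,\omega})-J(u_\theta)\big)\ge c_1\sigma(u_0)\delta^2-C/n,$$

where $\pm$ is the sign of $\nabla^2\phi(u_0)[e,e]$ on $D_0$. Put

$$b=c_1\sqrt n\,\delta^2,\qquad a=\frac{Anb}{4k},\qquad\theta=\frac a{\sqrt n}.$$

By (4.4), $b\le c_1\delta_0^2k_n/n\to0$ and $a\le c_1\delta_0^2/4$. We take $\delta_0$ small enough that $a\le1/2$. Since $k\ge Anv$, we also have $va\le b/4$.

**Step 3: the hypotheses.** If the sign is positive, let $H_0=\{u_0\}$ and $H_1=\{u_{\theta,\omega}\}_\omega$. If it is negative, let $H_0=\{u_{0,\omega}\}_\omega$ and $H_1=\{u_\theta\}$. In both cases, with $J_0=\max_{H_0}J$,

$$\sqrt n\,\frac{J(u)-J_0}{\sigma(u)}\ge t_*:=a+b-Cn^{-1/2}\qquad(u\in H_1). \tag{4.7}$$

We will prove that $\eta\ge cb-Cn^{-1/2}$ for every $(v,\eta)$-accurate family. This is trivial if $t_*<0$, so assume $t_*\ge0$. For large $n$ we have $t_*\le1$.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the sample under $u_0$ and $u_\theta$. Let $\mathbb M_i$ be the uniform mixture of its laws over $H_i$. These are as in Lemma 3, with $a'=n\Lambda(\theta)$.

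By Step 1 and (4.5), under each member of $H_i$ the statistic $S$ has mean $ia+O(n^{-1/2})$ and variance $1+O(n^{-1/2})$. Since $\xi$ is bounded, the classical Berry–Esseen theorem gives

$$\mathbb M_i(S>\lambda)=\Phi(ia-\lambda)+O(n^{-1/2}),\qquad i=0,1. \tag{4.8}$$

Let $(f_*,g_*)$ be the pair, $u_0$ or $u_\theta$, that has been perturbed. Put $w_I=\int\psi_I^2\,(e_1^2/f_*+e_2^2/g_*)\le C/k$. Let $\omega,\omega'$ be independent uniform sign vectors. Applying $1+x\le e^x$ to each observed coordinate gives

$$1+\chi^2\le E\exp\Big(n\delta^2\sum_I\omega_I\omega_I'w_I\Big)\le\exp\Big(\frac{C_1nb^2}k\Big)=\exp\Big(\frac{4C_1ab}A\Big),$$

with $C_1$ independent of $A$. Since $b\to0$, for large $n$ we have

$$\chi^2/a\le8C_1b/A. \tag{4.9}$$

**Step 4: conclusion.** Let $(\hat L_\lambda)$ be $(v,\eta)$-accurate. We have $(1-v)t_*\ge a+b/4-Cn^{-1/2}$. So (2.7) and (4.7) give

$$\mathbb M_0(\hat L_\lambda>J_0)\le\Phi(-\lambda)+\eta,\qquad\mathbb M_1(\hat L_\lambda>J_0)\ge\Phi(a+b/4-\lambda)-\eta-Cn^{-1/2}.$$

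Together with (4.8), this shows that for $0\le\lambda\le1$ the integrand in Lemma 3 is at least

$$\Phi(a+b/4-\lambda)-\Phi(a-\lambda)-3\eta-Cn^{-1/2}\ \ge\ \Phi'(1)\,b/4-3\eta-Cn^{-1/2}.$$

By Lemma 3 and (4.9),

$$\Phi'(1)\,b/4\le3\eta+32C_1b/A+Cn^{-1/2}.$$

Choose $A\geq256\,C_1/\Phi'(1)$. Then $\eta\ge cb-Cn^{-1/2}$. Since $b\asymp\epsilon_n(v)$, the proof is complete. $\square$

### 4.4. Proof of Theorem 3

The upper bounds follow from (2.4) and (4.4).

**Lower bound in (i).** The preceding proof used (2.7) only for $0\le\lambda\le1$ and for members of $H_0\cup H_1$. Suppose that $\rho(\sqrt n(\tilde J-J)/\sigma)\le\eta$ throughout $\mathcal F(\sigma_0)$. By (4.6), the statistics $\tilde J-\lambda\sigma(u_0)/\sqrt n$ satisfy this part of (2.7), with $v=0$ and error $\eta+Cn^{-1/2}$. Hence $\eta\ge c\,\epsilon_n(0)-Cn^{-1/2}$. For $s<d$, the last term is $o(\epsilon_n(0))$.

**Lower bound in (ii).** Suppose that, along a subsequence, estimators $\tilde J$ have maximal Kolmogorov distance $o(\theta)$, where $\theta=n^{-1/2}$. Multiplying $\phi$ by a nonzero constant multiplies $\gamma+3\beta$ by its cube. So we may assume that $\sigma(u_0)=1$ and $\gamma+3\beta<0$.

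Differentiating along the tilted family of Step 1 gives

$$J(u_\theta)-J(u_0)=\theta+\tfrac12(\gamma+\beta)\theta^2+O(\theta^3),\qquad\sigma^2(u_\theta)=1+(\gamma+2\beta)\theta+O(\theta^2).$$

Thus the test $\{\tilde J>J(u_0)\}$ of $u_0$ against $u_\theta$ has size $1/2+o(\theta)$ and power

$$\Phi(1)-\tfrac12\beta\theta\,\Phi'(1)+o(\theta).$$

The support of $\xi$ is a non-degenerate interval, so $\xi$ is non-lattice. By Esseen's expansion [12, XVI.4, Theorem 1], uniformly in $x$,

$$\mathbb P_0(S\le x)=\Phi(x)-\tfrac16\gamma\theta\,(x^2-1)\Phi'(x)+o(\theta).$$

Take $x_0=-\gamma\theta/6$. The likelihood ratio test $\{S>x_0\}$ has size $1/2+o(\theta)$. Its error of the second kind is $e^{-n\Lambda(\theta)}E_{\mathbb P_0}[e^S1\{S\le x_0\}]$, where $n\Lambda(\theta)=\frac12+\frac16\gamma\theta+O(\theta^2)$. The function $e^x1\{x\le x_0\}$ has bounded variation, so the expansion may be integrated against it. This gives the power

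$$\Phi(1)+\tfrac16\gamma\theta\,\Phi'(1)+o(\theta).$$

The critical value of the likelihood ratio is bounded. The Neyman–Pearson lemma therefore implies $-\beta/2\le\gamma/6$, which contradicts $\gamma+3\beta<0$. $\square$

### 4.5. Proof of Theorem 5

As before, assume $s\le d$. We show that $\tau^2\ge ck/n$ when $\Xi$ is below a small constant.

Let $A^{ab}$ be the entries of $A_2$, and put

$$R^{ab}(x_1,x_2)=\int A^{ab}(x)K_j(x,x_1)K_j(x,x_2)\,dx .$$

Then $q_2(Z_1,Z_2)$ is the sum over $a,b$ of the doubly centered versions of $R^{ab}$, evaluated at coordinate $a$ of $Z_1$ and coordinate $b$ of $Z_2$. These summands are orthogonal, because the coordinates are independent. The integral of $|R^{ab}|$ in either variable is bounded, so centering lowers each second moment by at most $C$.

Now $R^{ab}$ is the kernel of the operator $\Pi_jA^{ab}\Pi_j$. Testing this operator on the orthonormal functions $\sqrt k\,1_I$ gives

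$$Eq_2^2\ge\kappa_1^2\sum_{a,b}\iint(R^{ab})^2-C\ge\kappa_1^2\sum_{a,b}\sum_I\Big(k\int_IA^{ab}\Big)^2-C=\kappa_1^2\,k\,\|\bar A_2\|_2^2-C,$$

where $\bar A_2$ is the cellwise average of $A_2$.

We have $A_2=\frac12\nabla^2\phi(u)+O(k^{-s/d}+|\tilde u-\bar u|^{10})$. The functions $\nabla^2\phi(u)$ are equicontinuous over $\mathcal F$, and their norms are bounded away from zero. Hence $\|\bar A_2\|_2\ge c-C\,\Xi^{1/2}$ for large $n$.

By (2.3) and Lemma 2(a), it follows that $\tau^2\ge ck/n$ outside an event of probability at most $Ck^{-2}$. Integrating (4.3) with $t=0$ finishes the proof. $\square$

### 4.6. Proofs of Corollaries 1, 2 and 3

*Proof of Corollary 1.* In each case,

$$\nabla^2\phi(1,1)=c_\phi\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

with $c_\phi=\alpha(\alpha-1),\ \alpha,\ 1,\ 2$ respectively. Take $g_0=1$ and $f_0=1+\varepsilon\psi$, where $\psi$ is smooth, $\int\psi=0$ and $\int\psi^2=1$. Then $\bar h_1=c_\phi\varepsilon\psi+O(\varepsilon^2)$ and $\bar h_2=-c_\phi\varepsilon\psi+O(\varepsilon^2)$. With $m=1$ in (S1) and $m=2$ otherwise,

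$$\sigma^2=mc_\phi^2\varepsilon^2+O(\varepsilon^3),\qquad\gamma+3\beta=3m^2c_\phi^3\varepsilon^2+O(\varepsilon^3).$$

Fix a small $\varepsilon>0$. Both assumptions then hold whenever $\sigma_0<\sigma(u_0)$. $\square$

*Proof of Corollary 2.* On $\mathcal F$ we have $I_\alpha\ge\iota$ for some $\iota>0$. Replacing an estimator $\tilde I$ by $\max(\tilde I,\iota/2)$ increases its Kolmogorov distance by at most $\Phi(-c\sqrt n)$. Positive estimators of $I_\alpha$ correspond bijectively to estimators of $\mathcal D_{R,\alpha}$.

Put $T=\sqrt n(\tilde I-I_\alpha)/\sigma$ and $\varepsilon=\sigma/(I_\alpha\sqrt n)$. The normalized Rényi error is $\pm\varepsilon^{-1}\log(1+\varepsilon T)$. Since

$$\sup_x\big|\Phi\big((e^{\varepsilon x}-1)/\varepsilon\big)-\Phi(x)\big|\le C\varepsilon,$$

the two minimax distances differ by $O(n^{-1/2})$. Apply Corollary 1. $\square$

*Proof of Corollary 3.* If $s>d/2$ and $k\asymp n/\log n$, then $r_{n,k}=O(n^{-1/2})$, and (2.5) and (2.6) apply. If $s\le d/2$ and $v_n\to0$, then

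$$\sqrt n\,\epsilon_n(v_n)\ge\frac n{k_n\vee nv_n}\to\infty .$$

By Theorem 4, $\sqrt n\,\eta_n^*(v_n)\to\infty$. $\square$
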